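# Quantized average consensus under link-wise DoS and falsification attacks: A tight data rate without zooming out

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies average consensus of $N$ identical linear agents that broadcast one of $M$ symbols per step over a known, strongly connected digraph $\mathcal G$. The agents are stabilizable, observable and not asymptotically stable. On each link and in every time window, an attacker may block a fraction $\delta$ and falsify a fraction $\varepsilon$ of the packets, up to a burst constant. There are no acknowledgments, and protocols are deterministic. If $\delta+2\varepsilon\ge1$, no alphabet suffices. Otherwise the threshold is
$$(1-\delta)\Big(\log M-h\big(\tfrac{\varepsilon}{1-\delta}\big)\Big)-\varepsilon\log(M-1)=r(\mathcal G)\sum_{|\lambda_l|>1}\log|\lambda_l|,$$
where $h$ is the binary entropy and the $\lambda_l$ are the agent's eigenvalues. Above the threshold, one protocol achieves exponential consensus of disturbance-free agents. It never zooms out and needs neither the burst constant nor a bound on the initial states. Below the threshold, no protocol keeps the errors uniformly bounded when the burst constant is large. The factor $r(\mathcal G)\in[1,2-1/N]$ depends only on the graph. It is defined by an infimum, which we evaluate for a family of graphs. This yields an explicit necessary and sufficient condition for an alphabet to work on all graphs. The same threshold governs bounded tracking under bounded disturbances when all bounds are known.

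## I. Introduction

Agents that coordinate over a digital network can exchange only finitely many bits per step. An attacker may destroy these bits by Denial-of-Service (DoS) or replace them with false ones. If the agents are unstable, information that is lost or wrong causes errors that grow exponentially.

For a single control loop, the minimum data rate is set by the unstable eigenvalues [2]. Its trade-off with the DoS model of [3] is studied in [4]. Consensus at a finite data rate without attacks is treated in [5], [6]. Feng and Ishii [7] added a zooming-out mechanism that prevents quantizer overflow under DoS.

Feng, Ran, Ishii and Xu [1] reduced the zooming-out factor $\gamma_2$ to values above the spectral radius $\rho(A)$ of the agent matrix. Their Theorem 1 gives consensus if
$$\frac1T+\frac{\Delta}{\tau_D}<\frac{-\ln\gamma_1}{\ln\gamma_2-\ln\gamma_1}.\tag{1}$$
Here $1/T$ and $1/\tau_D$ bound the DoS duration ratio and frequency, $\Delta$ is the sampling period, and $\gamma_1$ is the zooming-in factor. The theorem also needs a second bound on the DoS frequency, a known bound on the initial states, a gain that stabilizes all disagreement modes, and a quantization range that grows with $N$. The graph is undirected and DoS blocks all links together, so all decoders remain identical. The case in which decoded values differ is listed in [1] as future work.

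This leaves a basic question. If links are attacked independently and received packets may be false, which attacks can be tolerated, and with how many bits?

We compare our answer with the closest work. Ran et al. [8] tolerate any bounded run of network-wide losses with three quantization levels. They cancel the agents' own dynamics, so the agreed motion is no longer the unstable free motion. Lin and Ling [9] give an event-triggered design for DoS that blocks edges asynchronously. To our knowledge, none of [1], [7]–[9] gives a matching necessary condition or allows falsified packets.

For one channel with a known finite-state noise model and noiseless feedback, Saberi, Farokhi and Nair [10] proved that the zero-error capacity is either zero or $\log M$ minus the noise entropy. Dey et al. [11] showed that window constraints on an oblivious jammer can raise the capacity of one link to the list-decoding capacity. We find a similar phenomenon in a network. Here the attacker sees everything, the burst constant is unknown, one broadcast serves several receivers, and the return paths are attacked too.

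The contributions are as follows.

a) For every strongly connected digraph, we give a sufficient condition for average consensus at a prescribed exponential rate. Apart from the case of equality, it is also necessary when the burst constant is large (Theorem 1). The attack, the graph and the dynamics enter through three separate factors. For the DoS model of [1], the right-hand side of (1) can be raised to $1$, with an alphabet independent of $N$. The frequency condition, the known initial bound, the common gain and zooming out are no longer needed.

b) We bound the graph factor and compute it for a family of graphs. This gives an explicit condition, with no gap, for an alphabet to work on all graphs (Corollary 1). We also treat disturbances with known bounds (Proposition 2).

The gain has a cost. Our protocol is designed with knowledge of the graph. It uses codes obtained by a probabilistic argument, and its memory grows with time in Theorem 1. The controller of [1] is much simpler to implement.

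Several tools are borrowed. Random list-decodable codes are classical [12]. Resolving a list with a few extra bits appears in [13], [14]. Emulating a noisy link by a noiseless one over many parallel copies is the method of network equivalence [15], extended to adversarial states in [16]. Our converse develops a zero-error version in which every copy obeys the window constraints. Summing toward a rotating root and broadcasting back is standard in all-reduce algorithms [17]. The cut-and-paste step in Proposition 1 comes from communication complexity [18], and tracking a locally generated reference is standard in synchronization [19].

Section II describes the agents and the attacks. Section III presents the protocol, the main theorem and two further results. Section IV evaluates the conditions on the examples of [1], and Section V concludes.

**Notation.** The symbol $\log$ denotes the base-2 logarithm, and $h(p)=-p\log p-(1-p)\log(1-p)$. The integers modulo $M$ are denoted by $\mathbb Z_M$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $\rho(\cdot)$ for the spectral radius, and $|\cdot|$ for the cardinality of a set. A *window* is a finite set of consecutive positive integers.

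## II. Framework

**Communication graph.** Let $\mathcal G=(\mathcal N,\mathcal E)$ be a strongly connected digraph on $N\ge2$ agents. The link $(j,i)\in\mathcal E$ carries packets from $j$ to $i$. An undirected edge is a pair of opposite links.

### A. System description

Agent $i$ obeys
$$x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad y_i(k)=Cx_i(k),\tag{2}$$
with $x_i(k)\in\mathbb R^n$. As in [1], $(A,B)$ is stabilizable, $(A,C)$ is observable and $\rho(A)\ge1$. Let $\rho_B<1$ be the largest modulus of an uncontrollable eigenvalue, with $\rho_B=0$ if there is none. If $\lambda_1,\dots,\lambda_n$ are the eigenvalues of $A$, put
$$H(\gamma)=\sum_{l=1}^n\log\max\{1,|\lambda_l|/\gamma\},\qquad\gamma>0.\tag{3}$$

At each step $k\ge1$, agent $i$ broadcasts one symbol of $\mathbb Z_M$, $M\ge2$, to all its out-neighbors. For instance, three quantization levels per state component correspond to $M=3^n$.

A *protocol* is any family of deterministic rules of the following form. The symbol of agent $i$ at step $k$ depends on $y_i(0),\dots,y_i(k)$ and on what $i$ received before step $k$. The input $u_i(k)$ may also depend on what $i$ receives at step $k$.

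Let $\bar x(k)=\frac1N\sum_ix_i(k)$. The control objective is average consensus at rate $\gamma$:
$$\|x_i(k)-A^k\bar x(0)\|\le c\,\gamma^k,\qquad i\in\mathcal N,\ k\ge0.\tag{4}$$
A protocol *achieves (4) for $(\kappa,C_{x_0})$* if one constant $c>0$ works for all initial states with $\|x_i(0)\|_\infty\le C_{x_0}$ and all attacks allowed by Assumptions 1 and 2 below. The value $\gamma=1$ means uniformly bounded error.

**Remark 1.** For $\gamma<1$, (4) implies the objective $x_i(k)-\bar x(k)\to0$ stated in [1]. That weaker objective could be met without communication, by steering every agent to zero. The inputs in [1] sum to zero, so $\bar x(k)=A^k\bar x(0)$ there, and the estimate proved in [1] has the form (4). Strong connectivity is necessary for (4) with $\gamma<1$, since every $x_i(k)$ must eventually depend on every $x_j(0)$. ∎

### B. Time-constrained DoS and falsification

At each step, each link delivers the transmitted symbol, delivers nothing, or delivers a different symbol. In the last two cases the packet is *blocked* or *falsified*. The receiver is not told that a packet is false, and the sender is told nothing. Fix $\delta,\varepsilon\in[0,1]$ and a burst constant $\kappa\ge0$.

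**Assumption 1** (*DoS*). On every link and in every window $\mathcal I$, at most $\kappa+\delta|\mathcal I|$ packets are blocked. ∎

**Assumption 2** (*Falsification*). On every link and in every window $\mathcal I$, at most $\kappa+\varepsilon|\mathcal I|$ packets are falsified. ∎

There is no other restriction. In particular, the attacker may know the protocol and all states.

In [1], [3], DoS consists of time intervals and single pulses that block all links. A time span of length $t$ contains at most $\eta+t/\tau_D$ onsets of DoS and at most $\kappa_0+t/T$ time under DoS. This is a special case of our model.

**Lemma 1.** If $1/T+\Delta/\tau_D<1$, such attacks satisfy Assumptions 1 and 2 with $\delta=1/T+\Delta/\tau_D$, $\varepsilon=0$ and $\kappa=\kappa_0/\Delta+\eta+1$.

*Proof.* A window $\mathcal I$ spans less than $|\mathcal I|\Delta$ time units. The attacked part of this span has at most $1+\eta+|\mathcal I|\Delta/\tau_D$ components, of total length at most $\kappa_0+|\mathcal I|\Delta/T$. A component of length $t$ contains at most $1+t/\Delta$ sampling instants. Summing over the components gives the claim. ∎

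For $\delta+2\varepsilon<1$, define
$$\Phi=\Phi(M,\delta,\varepsilon)=(1-\delta)\big(\log M-h(p)-p\log(M-1)\big),\qquad p=\frac{\varepsilon}{1-\delta}.\tag{5}$$
The function $h(p)+p\log(M-1)$ increases strictly on $[0,1-1/M]$ up to the value $\log M$. Since $p<1/2$, we have $\Phi>0$.

## III. Main results

The graph enters through a problem that involves neither attacks nor dynamics. Give each agent an input $a_i\in\{0,\dots,q-1\}$, where $q\ge2$. A *$q$-summation* has finitely many steps, each with a speaker fixed in advance. The speaker sends one bit, without error, to all its out-neighbors. The bit is a function of the speaker's input and the bits it has heard. At the end, every agent must output $\sum_ia_i$, for all inputs. The *load* is the largest number of bits sent by one agent. Define
$$r(\mathcal G)=\inf\Big\{\frac{b}{\log q}:\ \mathcal G\text{ has a $q$-summation of load }b\Big\}.\tag{6}$$
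Proposition 1 will show that $1\le r(\mathcal G)\le2-1/N$.

### A. Control architecture

In this subsection and the next, suppose that
$$\delta+2\varepsilon<1,\qquad\rho_B<\gamma<1,\qquad\Phi>r(\mathcal G)H(\gamma).\tag{7}$$
By (6) and the continuity of (5), we can choose a $q$-summation with load $b$ and $S$ steps, numbers $\mu_1,\dots,\mu_n,R$, and margins $\bar\delta>\delta$, $\bar\varepsilon>\varepsilon$ with $\bar\delta+2\bar\varepsilon<1$, such that
$$q^{\mu_l}>\max\{1,|\lambda_l|/\gamma\},\qquad b\mu<R<\Phi(M,\bar\delta,\bar\varepsilon),\qquad\mu:=\sum_l\mu_l.\tag{8}$$
We extend the rules of the summation to all strings of heard bits, keeping the outputs in $\{0,\dots,N(q-1)\}$. Fix an integer $t_*\ge1$ such that $b(\mu t+1)\le\lfloor Rt\rfloor$ for all $t\ge t_*$.

We use the following classical fact [12], which is proved in the Appendix.

**Lemma 2.** There is an integer $L$ such that, for every $t\ge t_*$, some code $\{0,1\}^{\lfloor Rt\rfloor}\to\mathbb Z_M^t$ has the following property. For each received word with at most $\bar\delta t$ blocked positions, at most $L$ messages have codewords that differ from it in at most $\bar\varepsilon t$ of the other positions.

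These messages form the *list* of the received word. If more than $\bar\delta t$ positions are blocked, the list is declared empty.

**Frames.** From step $n$ on, time is divided into frames numbered $t=t_*,t_*+1,\dots$. In frame $t$, each agent has a message of $\lfloor Rt\rfloor$ bits for its out-neighbors. During the first $t$ steps, all agents broadcast their codewords. A check phase follows, which treats the links $(j,i)$ one after another:

1. Agent $i$ forms the list of the word it received from $j$. For each pair in the list, it picks a position at which the two messages differ. It pads this selection to $L^2$ positions.
2. These positions are relayed to $j$ along a fixed directed path of at most $N-1$ links.
3. Agent $j$ sends to $i$ the $L^2$ bits of its message at those positions.
4. Agent $i$ takes the member of the list that agrees with these bits. If there is none, it takes the zero message.

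In the check phase, a bit crosses a link as $\lceil\sqrt t\rceil$ consecutive copies of the symbol $0$ or $1$. The receiver decides $1$ if it sees more ones than zeros, and $0$ otherwise. Idle agents broadcast $0$. The schedule is fixed in advance, and the check phase lasts at most
$$|\mathcal E|\,NL^2\lceil\log(Rt+1)\rceil\lceil\sqrt t\rceil=o(t)$$
steps.

**Quantization.** By observability, agent $i$ can compute $x_i(0)$ from its outputs and inputs before the first frame. Let $v_1,\dots,v_n$ be a real Jordan basis of $A$, with $v_l$ associated with $\lambda_l$.

Write each coordinate $z$ of $x_i(0)$ in this basis as $z^+-z^-+(z-\lfloor z\rfloor)$, where $z^\pm$ are the positive and negative parts of $\lfloor z\rfloor$. Expanding the three terms in base $q$ gives
$$x_i(0)=\sum_\omega d_i(\omega)g(\omega),\qquad d_i(\omega)\in\{0,\dots,q-1\}.\tag{9}$$
The sum runs over two kinds of *labels*. Fractional labels $\omega=(l,p)$, $p\ge1$, have $g(\omega)=q^{-p}v_l$. Integer labels $\omega=(l,p,\pm)$, $p\ge0$, have $g(\omega)=\pm q^pv_l$. Every vector has such an expansion, so overflow cannot occur.

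**Batches.** Fix a sequence $(\omega_t)_{t\ge t_*}$ in which every label appears infinitely often. Batch $t$ contains the next $\lfloor\mu_lt\rfloor$ fractional labels of each coordinate $l$, taken in order of increasing $p$. It also contains the *refresh label* $\omega_t$. Thus it has at most $\mu t+1$ labels.

For each label $\omega$ in batch $t$, the agents run the summation on the inputs $d_i(\omega)$. Step $s$ of these summations is carried out in frame $t+s-1$, so batch $t$ finishes with frame $t+S-1$. An agent speaks in at most $b$ of the $S$ steps. It therefore has at most $b(\mu t+1)\le\lfloor Rt\rfloor$ bits to send in frame $t$. These bits, padded with zeros, form its message.

Agent $i$ stores its most recent output for label $\omega$ in a register $\psi_i(\omega,k)$, which is initially zero. Its estimate of $\bar x(0)$ is
$$\xi_i(k)=\frac1N\sum_\omega\psi_i(\omega,k)g(\omega).\tag{10}$$

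**Observer and controller.** Choose $F$ and $K$ with $\rho(A-FC)<\gamma$ and $\rho(A+BK)<\gamma$. With $\hat x_i(0)=0$, set
$$\hat x_i(k+1)=A\hat x_i(k)+Bu_i(k)+F\big(y_i(k)-C\hat x_i(k)\big),\tag{11}$$
$$u_i(k)=K\big(\hat x_i(k)-A^k\xi_i(k)\big).\tag{12}$$
No part of this design depends on $\kappa$ or $C_{x_0}$.

### B. Dynamics of the multi-agent systems

Let $e_i(k)=x_i(k)-A^k\bar x(0)$. The observer error is $(A-FC)^kx_i(0)$, so (2) and (12) give
$$e_i(k+1)=(A+BK)e_i(k)-BK(A-FC)^kx_i(0)+BKA^k\big(\bar x(0)-\xi_i(k)\big).\tag{13}$$
Only the last term is affected by the attack. We first show that the attacker can corrupt only finitely many frames.

**Lemma 3.** For every $\kappa$ there is a $t_0$ such that, under every admissible attack, all messages of all frames $t>t_0$ are decoded correctly.

*Proof.* Choose $t_0$ such that, for $t>t_0$,
$$\kappa+\delta t\le\bar\delta t,\qquad\kappa+\varepsilon t\le\bar\varepsilon t,\qquad(1-\delta-2\varepsilon)\lceil\sqrt t\rceil>3\kappa.$$
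By the first two inequalities, each list contains the true message. By Lemma 2, it has at most $L$ members.

Of the copies of a check bit, at least $(1-\delta-\varepsilon)\lceil\sqrt t\rceil-2\kappa$ arrive intact. At most $\varepsilon\lceil\sqrt t\rceil+\kappa$ arrive as the opposite bit. By the third inequality, every check bit is decoded correctly. The selected positions distinguish any two members of the list, so only the true message passes the check. ∎

Errors made in the early frames are later overwritten through the refresh labels.

**Lemma 4.** For all $\kappa$ and $C_{x_0}$ there is a $c_1$ such that
$$\|A^k(\bar x(0)-\xi_i(k))\|\le c_1\gamma^k$$
for all $i$ and $k$, all admissible initial states and all admissible attacks.

*Proof.* A batch $t>t_0$ uses only frames later than $t_0$. By Lemma 3, its outputs are the true sums $\sum_jd_j(\omega)$.

Let $\Omega_0$ consist of the labels in batches $t\le t_0$, together with the integer labels whose digit is nonzero for some $x$ with $\|x\|_\infty\le C_{x_0}$. This set is finite. Hence there is a $t_1$ such that each of its members is the refresh label of a batch in $(t_0,t_1]$. Let $k_1$ be the step at which batch $t_1$ finishes. It depends only on $\kappa$, $C_{x_0}$ and the design.

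Let $k>k_1$. Batches finish in order, so every label that has appeared in a finished batch now has a correct register. Every other label has register zero, and this is correct for integer labels.

Let $P_l(k)$ be the sum of $\lfloor\mu_lt\rfloor$ over the finished batches. Only labels $(l,p)$ with $p>P_l(k)$ contribute to $\bar x(0)-\xi_i(k)$. By (9) and (10), the $l$-th coordinate of this vector has modulus at most
$$\sum_{p>P_l(k)}(q-1)q^{-p}=q^{-P_l(k)}.$$
Frame $t$ has length $t+o(t)$. If step $k$ lies in frame $t$, then $k=t^2/2+o(t^2)$ and $P_l(k)=\mu_lt^2/2+O(t)$. Thus $P_l(k)=\mu_lk+o(k)$, with a remainder that depends only on the design.

By (8), there is a $\gamma_0<\gamma$ with $\gamma_0q^{\mu_l}>|\lambda_l|$ for all $l$. Then $\|A^kv_l\|=O(\gamma_0^kq^{\mu_lk})$, and
$$\|A^k(\bar x(0)-\xi_i(k))\|\le\sum_lq^{-P_l(k)}\|A^kv_l\|=O\big(\gamma_0^k2^{o(k)}\big)=O(\gamma^k).$$
For $k\le k_1$, only a fixed finite set of registers is in use, and each is at most $N(q-1)$. The error is therefore uniformly bounded on these steps too. ∎

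### C. Quantized consensus

For necessity, we will turn any consensus protocol into a summation. The next lemma is the key step. A sender that runs many copies of the protocol can falsify its own symbols, admissibly in every copy, so that the result takes few bits to describe. It can do so causally, which is needed because the protocol is interactive.

**Lemma 5.** Fix a nonempty set $\mathcal W\subseteq\mathbb Z_M^\ell$, and let $m$ be a multiple of $|\mathcal W|$. There are sets $\mathcal Z_1,\dots,\mathcal Z_\ell\subseteq\mathbb Z_M^m$ with
$$\sum_{p=1}^\ell\lceil\log|\mathcal Z_p|\rceil\le m(\ell\log M-\log|\mathcal W|)+O(\log m)\quad(m\to\infty)\tag{14}$$
and the following property. Given any $s_1,\dots,s_\ell\in\mathbb Z_M^m$, one can choose $z_p\in\mathcal Z_p$, depending only on $s_1,\dots,s_p$, such that every row of the $m\times\ell$ array $[z_1-s_1,\dots,z_\ell-s_\ell]$ lies in $\mathcal W$.

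*Proof.* Let $\mathcal P_\ell$ be the set of $m\times\ell$ arrays in which each element of $\mathcal W$ occurs as a row exactly $m/|\mathcal W|$ times. Its size is the largest of at most $(m+1)^{|\mathcal W|}$ multinomial coefficients that sum to $|\mathcal W|^m$. Hence
$$|\mathcal P_\ell|\ge|\mathcal W|^m(m+1)^{-|\mathcal W|}.$$
For $0\le p<\ell$, let $\mathcal P_p$ consist of the first $p$ columns of these arrays. Row permutations act transitively on $\mathcal P_\ell$, and thus on each $\mathcal P_p$. Every array in $\mathcal P_{p-1}$ therefore has the same number $\chi_p$ of extensions in $\mathcal P_p$, and $\prod_p\chi_p=|\mathcal P_\ell|$.

Fix $X\in\mathcal P_{p-1}$ and $s\in\mathbb Z_M^m$. A uniformly random $z$ satisfies $[X,\,z-s]\in\mathcal P_p$ with probability $\chi_p/M^m$. Draw
$$\big\lceil(M^m/\chi_p)(m\ell\ln M+1)\big\rceil$$
such vectors independently. The probability that none works for $(X,s)$ is less than $M^{-m\ell}$, and there are at most $M^{m\ell}$ pairs $(X,s)$. Some outcome therefore works for all pairs. Call it $\mathcal Z_p$.

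Choosing the $z_p$ one after another keeps the array in $\mathcal P_p$ at each stage, which gives the stated property. Finally,
$$\sum_p\lceil\log|\mathcal Z_p|\rceil\le m\ell\log M-\log|\mathcal P_\ell|+\ell\big(2+\log(m\ell\ln M+1)\big),$$
and (14) follows. ∎

We can now state the main result.

**Theorem 1.** Consider the agents (2) on a strongly connected digraph, under the attacks in Assumptions 1 and 2.

1. Let $\delta+2\varepsilon<1$ and $\rho_B<\gamma<1$. If $\Phi>r(\mathcal G)H(\gamma)$, the protocol of Section III-A achieves (4) for every $(\kappa,C_{x_0})$.
2. Let $\delta+2\varepsilon<1$ and $0<\gamma\le1$. If $\Phi<r(\mathcal G)H(\gamma)$, there is a $\kappa$ such that, for every $C_{x_0}>0$, no protocol achieves (4) for $(\kappa,C_{x_0})$. This includes protocols designed with knowledge of $\kappa$ and $C_{x_0}$.
3. Let $\delta+2\varepsilon\ge1$, $\kappa\ge1$ and $C_{x_0}>0$. For every $M$ and every protocol, there are admissible initial states and an admissible attack under which $x_i(k)-A^k\bar x(0)\not\to0$ for some $i$.

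In particular, for $\delta+2\varepsilon<1$, exponential consensus is achievable if $\Phi>r(\mathcal G)H(1)$. If $\Phi<r(\mathcal G)H(1)$, even uniformly bounded error is impossible for large $\kappa$.

*Proof.* *a) Sufficiency.* By Lemma 4 and the choice of $F$, the last two terms of (13) are $O(\gamma^k)$, uniformly over initial states and attacks. Since $\rho(A+BK)<\gamma$, the series $\sum_k\gamma^{-k}\|(A+BK)^k\|$ converges. Iterating (13) gives (4). This proves part 1.

*b) A family of attacks.* Steps b)–d) prove part 2. Since $\Phi>0$, its hypothesis implies $H(\gamma)>0$.

For an integer $\tau$, choose an integer $\tau_0\ge0$ with $\delta\tau-3\le\tau_0\le\delta\tau$, and put $\ell=\tau-\tau_0$. Let $\mathcal W$ be the set of words in $\mathbb Z_M^\ell$ with exactly $f=\lfloor\varepsilon\tau\rfloor$ nonzero entries. Then $|\mathcal W|=\binom{\ell}{f}(M-1)^f$, and Stirling's formula gives
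$$\Phi_\tau:=\frac{\ell\log M-\log|\mathcal W|}{\tau}\longrightarrow\Phi\qquad(\tau\to\infty).\tag{15}$$
Fix $\tau$ with $\Phi_\tau<r(\mathcal G)H(\gamma)$, and set $\kappa=2\tau$.

Divide time into periods of $\tau$ steps. In each period, block all links during the first $\tau_0$ steps. To the other $\ell$ symbols of each agent, add a word of $\mathcal W$, the same on all its outgoing links. The word may vary with the agent and the period. A window $\mathcal I$ meets at most $|\mathcal I|/\tau+2$ periods, so all these attacks are admissible.

Suppose that some protocol achieves (4) for $(\kappa,C_{x_0})$, with constant $c$.

*c) Encoding integers in initial states.* Let $k$ be a multiple of $\tau$. Take a singular value decomposition $(A/\gamma)^k\alpha_l=\sigma_l\beta_l$, with orthonormal bases $(\alpha_l)$ and $(\beta_l)$. Put
$$c_0=\frac{C_{x_0}}{3Nc\sqrt n},\qquad q_l=\max\{1,\lfloor c_0\sigma_l\rfloor\},\qquad Q=\prod_lq_l.$$
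Weyl's inequality [20] states that, for each $p$, the product of the $p$ largest eigenvalue moduli of a matrix is at most the product of its $p$ largest singular values. It gives $\prod_l\max\{1,\sigma_l\}\ge2^{kH(\gamma)}$. Since $q_l\ge\frac12\min\{1,c_0\}\max\{1,\sigma_l\}$, we obtain
$$\log Q\ge kH(\gamma)-c_2,\tag{16}$$
with $c_2$ independent of $k$. Take $k$ large enough that the right-hand side is at least $1$.

Write an integer $a_i\in\{0,\dots,Q-1\}$ as $\sum_la_{il}\prod_{l'<l}q_{l'}$, with $0\le a_{il}<q_l$. Assign to it the initial state
$$x_i(0)=3Nc\sum_{l:\,q_l\ge2}\frac{a_{il}}{\sigma_l}\alpha_l.$$
Each coefficient is at most $3Ncc_0=C_{x_0}/\sqrt n$, so $\|x_i(0)\|_\infty\le C_{x_0}$. Moreover,
$$(A/\gamma)^k\bar x(0)=3c\sum_l\Big(\sum_ja_{jl}\Big)\beta_l.$$
By (4), under every admissible attack, $\beta_l^Tx_i(k)/(3c\gamma^k)$ is within $1/3$ of the integer $\sum_ja_{jl}$. Thus $x_i(k)$ determines $\sum_ja_j$.

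*d) From consensus to a summation.* We now construct a $Q^m$-summation on the attack-free graph. Each agent splits its input into $m$ digits in base $Q$ and converts them into $m$ initial states as in c). It then simulates $m$ copies of its own plant and protocol for $k$ steps.

At blocked steps, nothing is sent and every copy receives nothing. At the $p$-th unblocked step of a period, the copies of agent $i$ produce a vector $s_p\in\mathbb Z_M^m$. The agent chooses $z_p\in\mathcal Z_p$ by Lemma 5 and broadcasts its index in $\lceil\log|\mathcal Z_p|\rceil$ bits. The agents do this one after another. Every out-neighbor of $i$ passes the entries of $z_p$ to its own copies as the symbols received from $i$.

By Lemma 5, each copy is an execution of the consensus protocol under an attack from b). By c), every agent learns all $m$ digit sums, and hence the sum of the inputs. By (14) and (15), the load is at most $(k/\tau)\big(m\tau\Phi_\tau+O(\log m)\big)$. Dividing by $m\log Q$ and letting $m\to\infty$ gives
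$$r(\mathcal G)\le\frac{k\Phi_\tau}{\log Q}\le\frac{k\Phi_\tau}{kH(\gamma)-c_2}.$$
Letting $k\to\infty$ yields $r(\mathcal G)H(\gamma)\le\Phi_\tau$, contrary to the choice of $\tau$. This proves part 2.

*e) The case $\delta+2\varepsilon\ge1$.* Since $\rho(A)\ge1$, there is a real vector $v$ with $\|v\|_\infty\le C_{x_0}$ and $A^kv\not\to0$. Fix an agent $j$ and compare two executions. In the first, all initial states are zero. In the second, $x_j(0)=v$ and the others are zero.

Attack only the links leaving $j$. Block them at the steps $k$ with $\lfloor\delta k\rfloor>\lfloor\delta(k-1)\rfloor$. Assign the remaining steps alternately to the first and the second execution. At such a step, deliver in both executions the symbol that $j$ sends in the assigned one.

In a window $\mathcal I$, the number of blocked steps differs from $\delta|\mathcal I|$ by less than $1$. Fewer than $(1-\delta)|\mathcal I|+1\le2\varepsilon|\mathcal I|+1$ steps remain. Each execution therefore has at most $\varepsilon|\mathcal I|+1$ falsified packets per link, so both attacks are admissible.

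By induction on $k$, every agent $i\ne j$ receives the same symbols and has the same state in both executions. The two target trajectories differ by $A^kv/N\not\to0$, so convergence fails in at least one of them. This proves part 3.

The last assertions of the theorem follow from parts 1 and 2 and the continuity of $H$ at $\gamma=1$. ∎

**Remark 2.** For the DoS model of [1], Lemma 1 turns the condition into
$$\Big(1-\frac1T-\frac\Delta{\tau_D}\Big)\log M>r(\mathcal G)H(\gamma).\tag{17}$$
Part 2 remains valid within that smaller class of attacks, for large $\eta$ and $\kappa_0$. To see this, take $\tau$ large and $\tau_0=\lfloor\tau/T\rfloor+\lfloor\tau\Delta/\tau_D\rfloor-1$ in step b). In each period, use one DoS interval shorter than $\tau\Delta/T$ that covers $\lfloor\tau/T\rfloor$ sampling instants, followed by $\lfloor\tau\Delta/\tau_D\rfloor-1$ pulses. Hence independent, unacknowledged DoS on the links has the same threshold as DoS on the whole network at once. ∎

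**Remark 3.** The resolution $q^{-P_l(k)}\|A^kv_l\|$ plays the role of the scaling parameter in [1]. It follows the clock alone and is $O(\gamma^k)$ whether or not an attack is present. In the language of [1], the pair $\gamma_1<1$, $\gamma_2>\rho(A)$ is replaced by a single decay rate $\gamma<1$. This is why the agents need not agree on which packets were lost. ∎

**Remark 4.** For large $M$, we have $\Phi=(1-\delta-\varepsilon)\log M+O(1)$. A false packet thus costs about as much data rate as a blocked one, although it counts twice in the condition $\delta+2\varepsilon<1$. As $\varepsilon$ increases to $(1-\delta)/2$, $\Phi$ tends to $(1-\delta)\log\frac{M}{2\sqrt{M-1}}$, which is positive for $M\ge3$. The usable rate therefore jumps to zero at the boundary. ∎

### D. The graph factor

We next bound $r(\mathcal G)$ and identify graphs on which the bounds meet.

**Proposition 1.** One has $r(\mathcal G)\ge1$. Moreover, let $\mathcal D\subseteq\mathcal N$ have $D\ge1$ elements.

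1. Suppose that $\mathcal D$ induces a strongly connected subgraph, and that every other agent has an in-neighbor and an out-neighbor in $\mathcal D$. Then $r(\mathcal G)\le2-1/D$. In particular, $r(\mathcal G)\le2-1/N$.
2. Suppose that each agent in $\mathcal D$ is the only in-neighbor of some agent outside $\mathcal D$. Then $r(\mathcal G)\ge2-1/D$.

*Proof.* Set all inputs except $a_j$ to zero. The bits sent by $j$ then determine everything the other agents hear, and hence determine $a_j$. Thus $2^b\ge q$ and $r(\mathcal G)\ge1$.

For part 1, fix a root in $\mathcal D$ and inputs below $q$. Each agent outside $\mathcal D$ broadcasts its input, and one designated out-neighbor in $\mathcal D$ adds it to its own. Partial sums then travel to the root along a spanning in-tree of $\mathcal D$. Finally, every agent in $\mathcal D$ broadcasts the total once, in the order given by a spanning out-tree.

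Each number takes $\lceil\log(Nq)\rceil$ bits. The root and the agents outside $\mathcal D$ send one number each, and the others send two. For inputs below $q^D$, apply this scheme to the $D$ digits with $D$ different roots. The load is at most $(2D-1)\lceil\log(Nq)\rceil$. Divide by $D\log q$ and let $q\to\infty$.

For part 2, take a $q$-summation of load $b$ and set the inputs outside $\mathcal D$ to zero. For $j\in\mathcal D$, let $\mathcal T_j(z)$ be the set of bit strings that $j$ can send when the inputs sum to $z$. Some agent with input zero hears only $j$ and must output $z$. The sets $\mathcal T_j(z)$ are therefore disjoint for different $z$, and $\sum_z|\mathcal T_j(z)|\le2^b$.

Suppose that two input vectors $a,a'$ produce the same strings at all agents of $\mathcal D$. By induction over the steps, the other agents also send the same bits in both runs. By a second induction, replacing one entry $a_j$ of $a$ by $a'_j$ changes no transmitted bit. The outputs outside $\mathcal D$ are then unchanged, so $a_j=a'_j$. Thus the strings determine the inputs.

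Let $\nu_z$ be the number of input vectors with sum $z$. We have shown that $\nu_z\le\prod_{j\in\mathcal D}|\mathcal T_j(z)|$, and clearly $\nu_z\le q^{D-1}$. The inequality of arithmetic and geometric means gives
$$q^D=\sum_z\nu_z\le q^{(D-1)^2/D}\sum_z\nu_z^{1/D}\le q^{(D-1)^2/D}\sum_z\frac1D\sum_{j\in\mathcal D}|\mathcal T_j(z)|\le q^{(D-1)^2/D}\,2^b.$$
Hence $b\ge(2-1/D)\log q$. ∎

It follows that $r(\mathcal G)=1$ whenever one agent is linked in both directions to all others, as in stars and complete graphs. If $\mathcal G$ is obtained from a connected undirected graph on $D$ agents by attaching at least one leaf to each, then $r(\mathcal G)=2-1/D$.

**Corollary 1.** For the agents (2) and given $M,\delta,\varepsilon$, the following are equivalent.

1. On every strongly connected digraph, some protocol achieves (4), with some $\gamma<1$, for all $(\kappa,C_{x_0})$.
2. The same holds on every undirected tree.
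3. $\delta+2\varepsilon<1$ and $\Phi\ge2H(1)$.

*Proof.* Statement 1 clearly implies statement 2. If statement 2 holds, apply parts 2 and 3 of Theorem 1 to a path on $D$ agents with one leaf attached to each. This gives $\delta+2\varepsilon<1$ and $\Phi\ge(2-1/D)H(1)$ for all $D$, which is statement 3. If statement 3 holds, then $\Phi>0$ and $r(\mathcal G)<2$ give $\Phi>r(\mathcal G)H(1)$ for every $\mathcal G$. Theorem 1 then yields statement 1. ∎

### E. Agents with bounded disturbances

Theorem 1, like [1], concerns disturbance-free agents. The threshold does not rely on this. Add a disturbance $w_i(k)$ to the state equation in (2) and a noise $w_i'(k)$ to the output, both of norm at most $C_w$. Let $z_i(k)$ be the trajectory that agent $i$ would follow with $u_i\equiv0$, and let $\bar z(k)$ be the average of these trajectories.

**Proposition 2.** Let $\delta+2\varepsilon<1$. If $\Phi>r(\mathcal G)H(1)$, then for any known $\kappa$, $C_{x_0}$ and $C_w$, a protocol with frames of constant length keeps $\|x_i(k)-\bar z(k)\|$ uniformly bounded. If $\Phi<r(\mathcal G)H(1)$, no protocol does so for large $\kappa$.

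*Proof.* The second claim is part 2 of Theorem 1 with $\gamma=1$ and zero disturbances.

For the first, take the design (8) for some $\gamma<1$ satisfying (7), so that $bH(1)/\log q<R$. Use the same large parameter $t>t_0$ in every frame. Frames then have length $\ell=t+o(t)$, and by the proof of Lemma 3 all messages are decoded correctly.

Agent $i$ can subtract the effect of its own inputs from $y_i$ to obtain $Cz_i+w_i'$. An observer then gives an estimate $\hat z_i$ with uniformly bounded error. Work in real Jordan coordinates. Put $\zeta_i(-1)=0$ and, for $p\ge0$,
$$\zeta_i(p)=A^\ell\zeta_i(p-1)+\pi_i(p),$$
where $\pi_i(p)\in\mathbb Z^n$ is the rounding of $\hat z_i(p\ell)-A^\ell\zeta_i(p-1)$. Then $\zeta_i(p)-z_i(p\ell)$ is bounded independently of $p$ and $\ell$, and so is $\pi_i(0)$. For $p\ge1$,
$$\pi_i(p)=\big(\zeta_i(p)-z_i(p\ell)\big)+A^\ell\big(z_i((p-1)\ell)-\zeta_i(p-1)\big)+\sum_{s=0}^{\ell-1}A^sw_i(p\ell-1-s).$$
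Hence the $l$-th coordinate of $\pi_i(p)$ has modulus at most a known integer $G_l=O(\ell^n\max\{1,|\lambda_l|\}^\ell)$.

Shift this coordinate by $G_l$ and expand it in base $q$. Over all coordinates, this takes at most $\ell H(1)/\log q+O(\log\ell)$ digits, which we treat as one batch. For large $t$, $b$ times this number is at most $\lfloor Rt\rfloor$, so the batches fit into the frames.

By step $(p+S)\ell$, every agent knows $\sum_j\pi_j(p')$ for all $p'\le p$, and thus the average $\bar\zeta(p)$. In (12), replace $A^k\xi_i(k)$ by $A^{k-p\ell}\bar\zeta(p)$ for the latest available $p$, or by zero if there is none yet. Since $k-p\ell\le(S+1)\ell$, this reference differs from $\bar z(k)$ by a uniformly bounded amount. The error $x_i-\bar z$ then obeys a recursion with the stable matrix $A+BK$ and bounded inputs. ∎

## IV. Numerical example

We evaluate the conditions on the two examples of [1]. The numbers below come from the formulas, not from simulation. Both examples have $N=4$, so $1\le r(\mathcal G)\le7/4$.

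In the first example,
$$A=\begin{bmatrix}1.1162&0.1109\\0.2218&1.1162\end{bmatrix},$$
with eigenvalues near $1.273$ and $0.959$. Thus $H(1)\approx0.348$ and $r(\mathcal G)H(1)<0.610$. The design in [1] asks for a quantization range of $301920$ and guarantees consensus for $\delta<0.3257$. The attack simulated there has $\delta\approx0.34$, which lies outside that guarantee. For $\delta=0.34$, Theorem 1 gives the following.

| Bits per packet | $\varepsilon$ | $\Phi$ | Consensus for all $\kappa$ |
|---|---|---|---|
| 1 | 0 | 0.660 | achievable |
| 1 | 0.10 | 0.255 | impossible |
| 2 | 0.10 | 0.757 | achievable |
| 4 | any value below 0.33 | above 0.690 | achievable |
| any number | 0.33 | – | impossible |

*Scalar agents.* The second example has $A=1.1$, so $r(\mathcal G)H(1)<0.241$. The design in [1] guarantees consensus for $\delta<0.8134$ with a quantization range of $183890$. By (17), two bits per packet suffice for $\delta\le0.879$, and four bits suffice for $\delta\le0.939$.

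## V. Conclusions and future research

For identical linear agents on a known, strongly connected digraph, we have located the data-rate threshold for deterministic average consensus under link-wise blocking and falsification with arbitrarily large bursts. A finite alphabet suffices exactly when $\delta+2\varepsilon<1$. In that region the threshold is $\Phi=r(\mathcal G)H(1)$, and it is approached without zooming out or acknowledgments. An alphabet works on all graphs exactly when, in addition, $\Phi\ge2H(1)$.

Several questions remain. We have not decided the case of equality on a fixed graph, and we have no closed form for $r(\mathcal G)$ in general. For a small fixed burst constant, a smaller alphabet may suffice. It would also be useful to reach the threshold with efficient codes, or without knowledge of the graph.

## Appendix

*Proof of Lemma 2.* Put $\bar\Phi=\Phi(M,\bar\delta,\bar\varepsilon)$ and $p=\bar\varepsilon/(1-\bar\delta)<1/2$. Choose $L\ge1$ with $(L+1)(\bar\Phi-R)>\log(M+1)$. Draw the codewords independently and uniformly from $\mathbb Z_M^t$.

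Fix a received word with $t'\ge(1-\bar\delta)t$ unblocked positions, so that $\bar\varepsilon t\le pt'$. For $p\le1-1/M$, a Hamming ball of radius $pt'$ in $\mathbb Z_M^{t'}$ has at most $2^{t'(h(p)+p\log(M-1))}$ points [21]. A given message is therefore in the list with probability at most
$$2^{-t'\bar\Phi/(1-\bar\delta)}\le2^{-t\bar\Phi}.$$
The list has more than $L$ members with probability at most $2^{-t(L+1)(\bar\Phi-R)}$. There are at most $(M+1)^t$ received words. By the choice of $L$, the probability that some list is too long is less than one. ∎
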